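\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\dtv}[1]{\|#1\|_{d,\mathrm{TV}}}

\title{Certifying Gibbs Sampler Scans with Product Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dobrushin variation, introduced by Mitliagkas and Mackey, bounds the weighted total variation between a Gibbs sampler with any scan and its target.
In this note, we derive that guarantee in full from one elementary inequality: weighted total variation is subadditive over the factors of a product measure.
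The proof builds no coupling and quotes no outside result.
Its advantage over the classical coupling-free argument is modest: one estimate does the work of three, but the underlying mechanism is the same.
\end{abstract}

\section{Introduction}

The Gibbs sampler \cite{GG84} approximates a multivariate distribution by redrawing one variable at a time given the others.
Its accuracy after $T$ steps depends on its \emph{scan}, the rule for choosing the variable to redraw.
Mitliagkas and Mackey \cite{MM17} measure the quality of a scan by its \emph{Dobrushin variation}, a matrix product built from the pairwise influences of Dobrushin \cite{Dob70}.
Their main theorem \cite[Thm.~8]{MM17} states that Dobrushin variation bounds the bias of every function with bounded differences.
This is the guarantee behind their scan optimization algorithm, DoGS.

Their proof couples the sampler to a stationary chain and quotes a recursion for the probabilities that the two chains disagree.
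A second classical route tracks the oscillations of a test function.
It estimates separately the change in an integrand, the change in a conditional distribution, and the effect of the starting state.

In this note, we treat all three as comparisons of product measures.
A starting state is a product of point masses, and a Gibbs update replaces one of those point masses with a conditional distribution.
The matrix in the definition of Dobrushin variation records how far each factor moves when one variable of the old state is changed.
Hence a single inequality for products gives the theorem.
That inequality is standard, and the product viewpoint is borrowed from the theory of synchronously updated systems \cite{Vas69,Fol79}.
Our contribution is only the resulting economy of proof.

Section~\ref{sec:gibbs} sets up the sampler and the distances.
Section~\ref{sec:main} states the theorem and the product inequality and compares the argument with earlier ones.
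Section~\ref{sec:discussion} concludes.
Appendix~\ref{sec:proofs} contains the complete proofs.

\medskip
\noindent\textbf{Notation}\quad
We write $[p]=\{1,\dots,p\}$, $\one$ for the all-ones vector, $\delta_a$ for the point mass at $a$, and $\ind{\cdot}$ for an indicator.
Deleting entry $i$ of $x$ leaves $x_{-i}$, and overwriting it with $a$ gives $(a,x_{-i})$.
The set $N_j$ consists of all pairs of states $(x,y)$ with $x_{-j}=y_{-j}$.

\section{Gibbs samplers and their bias}
\label{sec:gibbs}

Fix a finite set $\X$ and a target distribution $\pi$ on $\X^p$.
Let $\pi(\cdot\mid x_{-i})$ be the conditional distribution of variable $i$ given the rest.
If $x_{-i}$ has probability zero, any distribution may be chosen, provided that the same choice is used throughout.

\subsection{Gibbs updates}

A scan is a sequence $q_1,\dots,q_T$ of probability distributions on $[p]$.
The sampler starts from $X^0\sim\mu$, where $\mu$ is arbitrary.
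At step $t$ it draws an index $i\sim q_t$ independently of the past, redraws variable $i$ from $\pi(\cdot\mid X^{t-1}_{-i})$, and keeps the other variables.
We denote the law of $X^T$ by $\pi_T$.

The mean of a function $f$ after one step from $x$ with index distribution $q$ is
\[
P_qf(x)\triangleq\sum_{i=1}^p q(i)\sum_{a\in\X}\pi(a\mid x_{-i})\,f(a,x_{-i}).
\]
Each inner sum is a conditional expectation of $f$ under $\pi$, so $\E_\pi[P_qf]=\E_\pi[f]$.
Together with the Markov property, this gives
\begin{equation}\label{eqn:bias}
\E_{\pi_T}[f]-\E_\pi[f]=\E_\mu[g]-\E_\pi[g]
\qquad\text{for}\qquad g=P_{q_1}\cdots P_{q_T}f.
\end{equation}

\subsection{Total variation and its weighted form}

For distributions $\alpha,\beta$ on a finite set, the total variation (TV) distance $\tv{\alpha-\beta}$ is the supremum of $|\E_\alpha[u]-\E_\beta[u]|$ over functions $u$ with values in $[0,1]$.
The weighted form used in \cite{MM17} allows some variables to matter more than others.

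\begin{definition}[Weighted total variation]
Let $d\in\R^p$ be nonnegative.
A function $f:\X^p\to\R$ has \emph{$d$-bounded differences} if $|f(x)-f(y)|\le\sum_j d_j\ind{x_j\ne y_j}$ for all $x,y$.
The distance $\dtv{\nu-\nu'}$ is the supremum of $|\E_\nu[f]-\E_{\nu'}[f]|$ over such functions.
\end{definition}

If $d$ is the indicator vector of a set of variables, this distance dominates the TV distance between the marginals on that set.
We will use the bounded difference condition only for changes in a single variable, and we say that \emph{$d$ controls $f$} if
\[
|f(x)-f(y)|\le d_j\qquad\text{for all } j\in[p] \text{ and } (x,y)\in N_j.
\]

\section{Bounding bias with product measures}
\label{sec:main}

We first recall the quantities that appear in the guarantee.

\begin{definition}[Influence and Dobrushin variation {\cite{Dob70,MM17}}]
The \emph{influence} of variable $j$ on variable $k$ is
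\[
C_{kj}\triangleq\max_{(x,y)\in N_j}\tv{\pi(\cdot\mid x_{-k})-\pi(\cdot\mid y_{-k})}.
\]
Given an entrywise upper bound $\bar C$ on $C$, let $B(q)\triangleq I-\operatorname{diag}(q)(I-\bar C)$.
This is the nonnegative matrix with entries
\begin{equation}\label{eqn:B}
B(q)_{kj}=(1-q(k))\,\ind{k=j}+q(k)\,\bar C_{kj}.
\end{equation}
The \emph{Dobrushin variation} of a scan is
\[
\V(q_1,\dots,q_T;d,\bar C)\triangleq d^\top B(q_T)\cdots B(q_1)\one.
\]
\end{definition}

The only estimate we need concerns independent variables.
It is proved in Appendix~\ref{sec:lemma-proof} by the usual device of exchanging one factor at a time.

\begin{lemma}[Factorwise TV controls product expectations]
\label{lem:product}
If $d$ controls $f$, then for all product distributions $\alpha=\alpha_1\otimes\cdots\otimes\alpha_p$ and $\beta=\beta_1\otimes\cdots\otimes\beta_p$ on $\X^p$,
\[
|\E_\alpha[f]-\E_\beta[f]|\le\sum_{k=1}^p d_k\tv{\alpha_k-\beta_k}.
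\]
\end{lemma}

Given its index, a Gibbs step from $x$ has a product law.
Its $k$-th factor is $\delta_{x_k}$ with probability $1-q(k)$ and $\pi(\cdot\mid x_{-k})$ with probability $q(k)$.
Thus \eqref{eqn:B} bounds the average distance moved by factor $k$ when $x_j$ changes.
In Appendix~\ref{sec:theorem-proof}, we apply Lemma~\ref{lem:product} once for each step and once for the starting state to obtain the theorem.

\begin{theorem}[Dobrushin variation bounds bias {\cite[Thm.~8]{MM17}}]
\label{thm:main}
For every starting distribution $\mu$, scan $(q_t)_{t=1}^T$, nonnegative $d\in\R^p$, and entrywise upper bound $\bar C$ on $C$,
\[
\dtv{\pi_T-\pi}\le\V(q_1,\dots,q_T;d,\bar C).
\]
\end{theorem}

As in \cite{MM17}, no condition is placed on the norm or the diagonal of $\bar C$, and the sampler need not be irreducible.

\subsection{Related work}

Mitliagkas and Mackey prove Theorem~\ref{thm:main} by combining a coupling inequality \cite[Lem.~5]{MM17} with a recursion for disagreement probabilities \cite[Lem.~13]{MM17}, which they credit to Dobrushin and Shlosman \cite{DS85}.
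Arguments of this kind appear in \cite{Hay06} and \cite[Sec.~3.1]{WW14}.
Written out in full, they require an optimal coupling of two conditionals, a joint chain built from those couplings, and an extension of the influence bound to states that differ in many variables.
The recursion and the coupling inequality then finish the proof.
Lemma~\ref{lem:product} replaces all of these steps.

The closest earlier proof is the oscillation argument, found in \cite{Fol82,Sim93} and applied to random and systematic scans by Dyer, Goldberg, and Jerrum \cite[Sec.~3.2]{DGJ09}.
We take from it the idea of moving the test function backward in time.
The shortest version we know is that of Chen, Liang, and Wang \cite[Sec.~3]{CLW26}.
It is written for the uniform random scan and yields Theorem~\ref{thm:main} after routine changes.
For an update of variable $i$ and a change in variable $j\ne i$, it bounds the change in the integrand by $d_j$ and the change due to the conditional distribution by $d_iC_{ij}$.
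It treats $j=i$ separately and ends with a telescoping estimate over the starting state.

In our proof these three estimates are instances of one lemma, and $B(q)$ is read off from the definition of a step.
This is the sense in which the proof is simpler.
We do not achieve more than that over the oscillation argument.
Expanding the proof of Lemma~\ref{lem:product} for a single update recovers the two classical terms, and our proof is not shorter on the page than the condensed account in \cite{CLW26}.

Transition kernels that are product measures, and the matrices bounding the sensitivity of their factors, go back to the work of Vasershtein \cite{Vas69} on interacting automata; see also \cite{Fol79}.
In the language of \cite{Fol79,RH14}, inequality \eqref{eqn:step} below says that $B(q)$ is a Wasserstein matrix for $P_q$.
Wang and Wu \cite[Sec.~1]{WW14} also write a Gibbs update as a product measure, but analyze it by coupling.

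\section{Discussion}
\label{sec:discussion}

We derived the guarantee behind DoGS from the invariance of $\pi$ and one inequality for product measures.
The estimates never use the fact that only one variable is redrawn per step.
Suppose instead that step $t$ selects a random set of variables, independently of the past, and redraws them independently from their conditionals given the old state.
If every step preserves $\pi$, the same proof gives the same bound, with $q_t(k)$ the probability that variable $k$ is selected.
Parallel samplers of this type are analyzed by coupling in \cite{FSY17}.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:product}}
\label{sec:lemma-proof}

By the triangle inequality, we may exchange the factors one at a time, so suppose that $\alpha$ and $\beta$ differ only in factor $k$.
Averaging $f$ over their common factors leaves a function of $x_k$ whose values differ by at most $d_k$.
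Write it as $c+d_ku$, with $c$ constant and $u:\X\to[0,1]$.
Then
\[
|\E_\alpha[f]-\E_\beta[f]|=d_k\,|\E_{\alpha_k}[u]-\E_{\beta_k}[u]|\le d_k\tv{\alpha_k-\beta_k}
\]
by the definition of TV. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:theorem-proof}

Redrawing variable $i$ of the state $x$ produces the product distribution with factors
\[
\gamma^i_i(x)=\pi(\cdot\mid x_{-i})\qquad\text{and}\qquad\gamma^i_k(x)=\delta_{x_k}\quad(k\ne i).
\]
If $d$ controls $f$ and $(x,y)\in N_j$, Lemma~\ref{lem:product} therefore gives
\begin{align}
|P_qf(x)-P_qf(y)|
&\le\sum_k d_k\sum_i q(i)\,\tv{\gamma^i_k(x)-\gamma^i_k(y)}\notag\\
&\le\sum_k d_k\Big((1-q(k))\,\ind{k=j}+q(k)\,\bar C_{kj}\Big)
=\big(d^\top B(q)\big)_j.\label{eqn:step}
\end{align}
That is, $B(q)^\top d$ controls $P_qf$.

Now let $f$ have $d$-bounded differences, so that $d$ controls $f$.
Applying \eqref{eqn:step} with $q_T,\dots,q_1$ in turn shows that $g=P_{q_1}\cdots P_{q_T}f$ is controlled by the vector $w$ with $w^\top=d^\top B(q_T)\cdots B(q_1)$.
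Lemma~\ref{lem:product} for the products $\delta_x$ and $\delta_y$ gives $|g(x)-g(y)|\le w^\top\one$ for all $x,y$.
Both $\E_\mu[g]$ and $\E_\pi[g]$ lie between $\min g$ and $\max g$, so \eqref{eqn:bias} yields
\[
|\E_{\pi_T}[f]-\E_\pi[f]|\le w^\top\one=\V(q_1,\dots,q_T;d,\bar C).
\]
Taking the supremum over $f$ completes the proof. \qed

\end{document}
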